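\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\x}{\mathbf x}
\newcommand{\atn}{\hat A}
\newcommand{\one}{\mathbf 1}
\newcommand{\He}{\mathrm{He}}

\title{Universal compression of sums with unknown summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of many independent terms is nearly Gaussian, which suggests compressing observed sums with a universal code for Gaussians. We determine the true cost of compressing $n$ independent sums of $N$ terms each, when the density of the terms is unknown and need not be smooth. For every collection of such sums, under mild bounds on the densities, we bound the attenuation above and below by packing numbers of cumulants. For i.i.d.\ bounded terms, the worst case and average redundancies both equal $\frac12\sum_{j\ge1}\log^+(nN^{2-j}/j!)$ up to a lower order error, uniformly for $n\le e^{cN}$. The error is bounded when $n$ is polynomial in $N$, and in that range we also find the leading constant of the attenuation. The Gaussian formula is therefore correct only while $n\ll N$. If the terms need not be identically distributed, the factor $1/j!$ becomes $j!$. The i.i.d.\ formula also holds, for all $n$, for infinitely divisible laws with a Gaussian part and bounded jumps. These laws cost $(1+o(1))(\log n)^2/(4\log\log n)$. Finally, we locate the exponential sample size at which the worst case redundancy of sums changes from polynomial to exponential in $N$.
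\end{abstract}

A universal code must describe data without knowing which member of a collection $\cP$ produced it. Suppose $\cP$ consists of densities on $\R$ and we see $n$ independent samples. Shtarkov's formulation~\cite{sht} asks for one density $q$ on $\R^n$ that keeps the ratio $p^n(\x)/q(\x)$ small for all $p\in\cP$ and all $\x$. The best possible bound on this ratio is the \emph{attenuation}
\[
\atn(\cP^n)=\int\hat p(\x)\,d\x,\qquad \hat p(\x)=\sup_{p\in\cP}p^n(\x).
\]
Its logarithm is the worst case redundancy. It is at least the average redundancy
\[
\bar R(\cP^n)=\inf_q\sup_{p\in\cP}D(p^n\|q).
\]
In a smooth compact parametric family, each parameter multiplies the attenuation by about $\sqrt n$~\cite{ris}.

Orlitsky and Santhanam~\cite{os} computed the attenuation of Gaussians with mean in $[-\alpha/2,\alpha/2]$ and standard deviation in $[\sigma_m,\sigma_M]$. The leading term of their formula is
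\begin{equation}\label{eq:os}
\frac{\alpha n}{\pi\sqrt2}\Big(\frac1{\sigma_m}-\frac1{\sigma_M}\Big).
\end{equation}
Their interest in Gaussians came from sums. One often wants to record only the total of each block of a sequence whose law is unknown. They proposed describing these totals by their Gaussian or infinitely divisible limit laws, and asked whether such laws can be compressed universally.

The Gaussian computation does not settle the problem for sums. A sum of $N$ skewed terms is at divergence of order $1/N$ from the nearest Gaussian~\cite{bcg}, and this loss is incurred on each of the $n$ sums. Moreover, the law of the sum depends on infinitely many unknown parameters. In this paper we find the attenuation of the sums themselves.

Fix $0<a<1<b$. Call a density $f$ \emph{admissible} if
\[
\tfrac a2\,\one\{|x|\le1\}\le f(x)\le\tfrac b2\min\{1,e^{1-|x|}\},
\]
and let $\cF$ be the set of admissible densities that vanish outside $[-1,1]$. Rescaling does not affect attenuation or redundancy, so we divide all sums by $\sqrt N$. We consider four collections.
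\begin{itemize}
\item $\cS_N$ contains the sums of $N$ i.i.d.\ terms with a density in $\cF$.
\item $\cT_N$ contains the sums of $N$ independent terms with possibly different densities in $\cF$.
\item $\cU_N$ contains the sums of $N$ independent terms with admissible densities.
\item $\cD_N$ contains the sums of $N$ i.i.d.\ infinitely divisible terms $X$ with
\[
\log\E e^{zX}=\mu z+\frac{\sigma^2z^2}2+\int\frac{e^{zx}-1-zx}{x^2}\,\nu(dx).
\]
Here $|\mu|\le\alpha/2$, $\sigma_m\le\sigma\le\sigma_M$, and $\nu$ is any measure on $[-1,1]\setminus\{0\}$ of mass at most $1$. The numbers $\alpha>0$ and $0<\sigma_m<\sigma_M$ are fixed.
\end{itemize}
Taking $N=1$ and $\nu=0$ in the last collection gives the Gaussians of~\cite{os}.

The answer is that the cumulants of the sum take the place of parameters, and each has its own effective sample size. For $\cS_N$ and $\cD_N$, the attenuation behaves like
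\[
\prod_{j\ge1}\Big(1+\sqrt{nN^{2-j}/j!}\,\Big).
\]
The first two factors are those of a Gaussian. Skewness enters at $n\approx N$, kurtosis at $n\approx N^2$, and so on. Theorem~\ref{thm:general} reduces every subcollection of $\cU_N$ to a count of cumulant vectors. Theorem~\ref{thm:main} carries out the count for $\cS_N$, $\cT_N$ and $\cD_N$, and shows that the average redundancy has the same value. Theorem~\ref{thm:exact} gives the leading constant for polynomially many sums. Theorem~\ref{thm:threshold} finds the sample size at which cumulants stop governing the problem. We do not treat lattice or heavy-tailed terms.

The Gaussian location formula of~\cite{os} was extended to arbitrary sets of means by Mourtada~\cite{mou}. For nonparametric collections, general bounds relate redundancy to metric entropy~\cite{ho,yb,bfr}. They need the entropy as an input, and do not by themselves give leading constants. The closest work we know on sums concerns covers, in total variation, of sums of discrete variables. Daskalakis and Papadimitriou~\cite{dp} built such covers by matching moments. Diakonikolas, Kane and Stewart~\cite{dks} showed that their log-size grows like $\log^2(1/\epsilon)$, with a Jacobian argument that we adapt for $\cT_N$. Moment matching also controls the entropy of Gaussian mixtures~\cite{gv}. We know of no earlier determination of the redundancy of any of the four collections above.

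Our proofs borrow three further ideas. We split a smooth component off each term, as in~\cite{bc}. We write the score of a sum as a conditional expectation, as in~\cite{lt,jb}. For the leading constant we use Le Cam's local approximation by a Gaussian shift~\cite{ly}.

Throughout, logarithms are natural, $\kappa_j(p)$ is the $j$th cumulant of $p$, and $\phi_p$ is its characteristic function. We write $p^n(\x)=\prod_ip(x_i)$. The constants $c,C,n_0,N_0$ and those in $O(\cdot)$ depend only on $a,b,\alpha,\sigma_m,\sigma_M$ unless we say otherwise, and may change between lines. We use freely that attenuation is nondecreasing in $n$ and subadditive over unions of collections.

\section{Sums with nearly equal cumulants}

We first show that sums whose cumulants are close enough have bounded attenuation. The following example identifies the right scale.

\begin{example}\label{eg:gauss}
Let $q$ be the $N(0,\sigma^2)$ density and let $\He_j$ be the $j$th Hermite polynomial. The functions
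\[
\psi_j=(-1)^jq^{(j)}/q=\sigma^{-j}\He_j(x/\sigma)
\]
are orthogonal under $q$, with $\E_q\psi_j^2=j!/\sigma^{2j}$. Adding $\delta\psi_jq/j!$ to $q$ raises the $j$th cumulant by $\delta$ and leaves the earlier ones unchanged. The squared $\chi^2$ size of this change is $\delta^2/(j!\sigma^{2j})$. This suggests that $n$ samples resolve $\kappa_j$ to about $\sigma^j\sqrt{j!/n}$.

If $Z$ is standard Gaussian and $I$ is a bounded interval, the length-one computation in~\cite{os} reads
\begin{equation}\label{eq:wills}
\E\sup_{s\in I}e^{sZ-s^2/2}=1+\frac{|I|}{\sqrt{2\pi}}.
\end{equation}
The event $Z\in I$ contributes exactly the second term.
\end{example}

The next lemma bounds the attenuation of a collection that is nearly linear. The number of directions does not appear in the bound.

\begin{lemma}\label{lm:linear}
Let $q$ be a density. Let $R\ge0$ and $u_1,u_2,\ldots$ satisfy $\int R\le D/n$, $\E_qu_j=0$ and $\E_qu_j^2\le D/n$. Suppose that each $p\in\cC$ satisfies
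\[
p\le q\Big(1+\sum_j2^{-j}s_ju_j\Big)+R
\]
for some numbers $s_j\in[-1,1]$. Put
\[
\tilde q=q+eR+eq\sum_j2^{-j}u_j^2\,\one\{|u_j|>1\}.
\]
Then the envelope $\hat p$ of $\cC^n$ satisfies $\int\hat p^{\,2}/\tilde q^{\,n}\le2e^{48D}$, and $\atn(\cC^n)\le2e^{27D}$.
\end{lemma}

\begin{proof}
Let $v_j=u_j\one\{|u_j|\le1\}$ and $v=\sum_j2^{-j}s_jv_j$, so that $|v|\le1$. Then
\[
p\le q(1+v)+(\tilde q-q)/e\le e^v\tilde q.
\]
By convexity of the exponential,
\[
\Big(\frac{\hat p(\x)}{\tilde q^{\,n}(\x)}\Big)^2\le\sum_j2^{-j}\sum_{\pm}\exp\Big(\pm2\sum_iv_j(x_i)\Big).
\]
We have $|\E_qv_j|\le\E_qu_j^2\le D/n$ and $\int(\tilde q-q)\le2eD/n$. Since $e^y\le1+y+\frac54y^2$ for $|y|\le2$,
\[
\int\tilde q\,e^{\pm2v_j}\le1+(2+5+2e^3)D/n\le e^{48D/n}.
\]
This proves the first bound. The second follows by Cauchy--Schwarz, because $(\int\tilde q)^n\le e^{6D}$.
\end{proof}

We record some elementary bounds. There is $\rho>0$ such that the moment generating function of every admissible density is within $1/2$ of $1$ on the complex disc $|z|\le\rho$. Its logarithm is then bounded by $1$ on that disc. By Cauchy's estimate, a variable $Y$ with density $p\in\cU_N$ satisfies
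\begin{equation}\label{eq:cum}
\frac{|\kappa_j(p)|}{j!}\le\frac{N}{(\rho\sqrt N)^{j}},\qquad
\log\E e^{t(Y-\E Y)}\le\frac{2t^2}{\rho^2}\quad\text{for }|t|\le\frac{\rho\sqrt N}2.
\end{equation}
Also $|y|^{2j}\le(2j/et)^{2j}e^{t|y|}$ for all $t>0$. Hence any bound $\E e^{\pm t(Y-\E Y)}\le e^{Ct^2}$ at $t=\sqrt j$ gives
\begin{equation}\label{eq:mom}
\E(Y-\E Y)^{2j}\le C^jj!
\end{equation}
with a new constant. So \eqref{eq:mom} holds on $\cU_N$ for $j\le cN$. By Hoeffding's lemma it holds on $\cT_N$ for all $j$.

Call a density $p$ \emph{$(B,L)$-regular} if it has the following three properties.
\begin{enumerate}
\item[(a)] $p(x)\le Be^{-|x-\kappa_1(p)|/B}$ for all $x$.
\item[(b)] For real $|\xi|\le\sqrt L/B$,
\[
\phi_p(\xi)=\exp\Big(\sum_{j\le L}\frac{\kappa_j(p)}{j!}(i\xi)^j+\theta(\xi)\Big)\quad\text{with }|\theta(\xi)|\le e^{-L}.
\]
\item[(c)] There is a density $\bar p\in C^{3L}$ with $\|p-\bar p\|_1+\|p-\bar p\|_\infty\le e^{-L}$ such that, for $1\le j\le3L$,
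\[
\bar p^{(j)}=(-1)^j\psi_j\bar p\quad\text{with }\E_{\bar p}\psi_j^2\le B^{2j}j!.
\]
\end{enumerate}
In (c) the derivatives are integrable, so $\E_{\bar p}\psi_j=0$.

\begin{lemma}\label{lm:regular}
There are constants $B\ge1$, $c_0>0$ and $N_0$ with the following properties. Every $p\in\cD_N$ is $(B,L)$-regular for all $N\ge1$ and $L\ge2$. Every $p\in\cU_N$ is $(B,L)$-regular for $N\ge N_0$ and $2\le L\le c_0N$. In the second case we may take $\bar p\le2p$ and $\|p-\bar p\|_1\le e^{-c_0N}$, with $\E_{\bar p}\psi_j^4$ bounded in terms of $j$ alone.
\end{lemma}

\begin{proof}
Let $p\in\cU_N$. We begin with (c). Put $g(x)=\frac43\cos^4(\pi x/2)$ on $[-1,1]$ and $\eta=3a/8$. Every admissible $f$ satisfies $f\ge\eta g$. We may therefore draw each term from $g$ with probability $\eta$, and otherwise from the bounded density $(f-\eta g)/(1-\eta)$.

Let $G$ be the event that at least $M=\lfloor\eta N/2\rfloor$ terms come from $g$. By Chernoff's bound, $G$ fails with probability at most $e^{-\eta N/8}$. Let $\bar p$ be the density of the normalized sum $Y$ given $G$. The densities of $Y$ given $G$ and given its complement are both $O(\sqrt N)$. For large $N$ and small $c_0$, it follows that $\bar p\le2p$ and
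\[
\|p-\bar p\|_1+\|p-\bar p\|_\infty\le e^{-c_0N}.
\]

Given $G$, we can write $Y=(U_1+\dots+U_M)/\sqrt N+V$, where the $U_i$ have density $g$ and all variables are independent. The score $\chi=-g'/g=2\pi\tan(\pi x/2)$ has mean zero and a finite fourth moment under $g$. Let $S\subseteq\{1,\ldots,M\}$ have $j$ elements. Integrating by parts once in each $U_i$ with $i\in S$ gives
\[
\E h^{(j)}(Y)=N^{j/2}\,\E\Big[h(Y)\prod_{i\in S}\chi(U_i)\Big]
\]
for every test function $h$. Averaging over $S$,
\[
\psi_j(Y)=N^{j/2}\binom Mj^{-1}\E\Big[\sum_{|S|=j}\prod_{i\in S}\chi(U_i)\Bigm|Y\Big].
\]
The products are orthogonal, and $\binom Mj\ge(M/e)^j/j!$. Hence $\E\psi_j^2\le(eN\E\chi^2/M)^jj!$ for $j\le M$, which proves (c). In the fourth moment of the inner sum, a nonzero term uses each of its indices at least twice. There are $O_j(M^{2j})$ such terms, so $\E\psi_j^4=O_j(1)$.

For (a), note that $\|\bar p\|_\infty\le\|\bar p'\|_1\le C$, so $p$ is uniformly bounded. The same holds for the densities of the two half-sums $Y_1,Y_2$ that make up $Y$. In the convolution, one of the halves must deviate from its mean by at least $|x-\kappa_1(p)|/2$. Thus
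\[
p(x)\le C\sum_{i=1,2}\Pr\big(|Y_i-\E Y_i|\ge|x-\kappa_1(p)|/2\big),
\]
and \eqref{eq:cum} gives (a). For (b), use \eqref{eq:cum} together with $N^{1-j/2}\le L^{1-j/2}$ for $j\ge2$. The omitted terms total at most $L\sum_{j>L}(\rho B)^{-j}$, which is below $e^{-L}$ for large $B$.

Now let $p\in\cD_N$. Then $Y=\kappa_1(p)+\sigma Z+V$, where $Z$ is standard Gaussian, $V$ is independent of $Z$, and $\E e^{\pm V}\le C$. This gives (a). Take $\bar p=p$. Then $\psi_j(Y)=\sigma^{-j}\E[\He_j(Z)\mid Y]$, which gives (c). Finally, $|\kappa_j(p)|\le1$ for $j\ge3$, so the terms omitted in (b) total at most $\sum_{j>L}(e/B)^j$.
\end{proof}

From now on we fix this $B$ and set
\[
L=\lceil45B^4\log n\rceil,\qquad\epsilon_0=1/(25B).
\]
The following expansion is centered at another member of the collection rather than at a Gaussian. This allows it to remain accurate when $n$ is exponential in $N$.

\begin{lemma}\label{lm:expand}
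Fix $T\ge1$ and let $n$ be large in terms of $T$. Let $\cC$ be a collection of $(B,L)$-regular densities, and suppose that some $p_0\in\cC$ satisfies
\begin{equation}\label{eq:cell}
|\kappa_j(p)-\kappa_j(p_0)|\le T\epsilon_0^{\,j}\sqrt{j!/n}\qquad(p\in\cC,\ j\le L).
\end{equation}
Let $q=\bar p_0$, with functions $\psi_j$ as in \textup{(c)}. Define $t_j(p)$ by
\[
\Delta(z)=\sum_{j=1}^L\frac{\kappa_j(p)-\kappa_j(p_0)}{j!}z^j,\qquad
\Delta(z)+\tfrac12\Delta(z)^2=\sum_{j=1}^{2L}t_j(p)z^j.
\]
Then $|t_j(p)|\le\tau_j:=2T(2\epsilon_0)^j/\sqrt{j!\,n}$. There is one function $R$ with $\int R=O_T(n^{-6/5})$ such that
\begin{equation}\label{eq:expand}
\Big|p-q\Big(1+\sum_jt_j(p)\psi_j\Big)\Big|\le R\qquad\text{for all }p\in\cC.
\end{equation}
Consequently $\atn(\cC^n)=O_T(1)$.
\end{lemma}

\begin{proof}
The bound on $t_j$ follows from $\sum_i(i!(j-i)!)^{-1/2}\le2^j/\sqrt{j!}$. Put $m=\lceil2\log n\rceil$ and $\Xi=eB\sqrt{2m}$. Then $\Xi^2\le45B^2\log n\le L/B^2$. The Fourier transform of $q(1+\sum_jt_j\psi_j)$ is
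\[
\phi_q(\xi)\big(1+\Delta(i\xi)+\tfrac12\Delta(i\xi)^2\big).
\]
We compare it with $\phi_{\bar p}(\xi)$.

\paragraph{Low frequencies.}
For $|\xi|\le\Xi$, Cauchy--Schwarz gives
\[
|\Delta(i\xi)|\le\frac T{\sqrt n}\sum_j\frac{(\epsilon_0|\xi|)^j}{\sqrt{j!}}
\le\frac{\sqrt2\,T}{\sqrt n}\,e^{\epsilon_0^2\Xi^2}\le\sqrt2\,Tn^{-0.42}.
\]
By (b), $\phi_p=\phi_{p_0}\exp(\Delta(i\xi)+O(e^{-L}))$. By (c), replacing $p,p_0$ with $\bar p,q$ changes the transforms by at most $e^{-L}$. The two transforms being compared therefore differ by $O(|\Delta|^3+e^{-L})=O_T(n^{-1.26})$.

\paragraph{High frequencies.}
For $0\le j\le2L$, property (c) gives $\|q^{(j+m)}\|_1\le B^{j+m}\sqrt{(j+m)!}$. Since $(j+m)!\le2^jj!(2m)^m$,
\[
|\xi|^j|\phi_q(\xi)|\le(\sqrt2B)^j\sqrt{j!}\,\Big(\frac{\Xi}{e|\xi|}\Big)^m.
\]
The same bound holds for $\bar p$. Since $\sum_j\tau_j(\sqrt2B)^j\sqrt{j!}=O_T(1)$, both transforms have absolute integral $O_T(\Xi n^{-2})$ over $|\xi|>\Xi$.

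\paragraph{The remainder.}
By Fourier inversion and (c), the left side of \eqref{eq:expand} is $O_T(n^{-5/4})$ everywhere. Let $R$ equal this bound on the window $|x-\kappa_1(p_0)|\le4B\log n$. Outside the window, let
\[
R=eBe^{-|x-\kappa_1(p_0)|/B}+q\Big(1+\sum_j\tau_j|\psi_j|\Big).
\]
This is a valid bound by (a), because the means in $\cC$ are within $1$ of $\kappa_1(p_0)$. The $q$-probability outside the window is $O(n^{-4})$. By Cauchy--Schwarz, $R$ has integral $O_T(n^{-2})$ there. This proves \eqref{eq:expand}. The last assertion is Lemma~\ref{lm:linear} with $u_j=2^j\tau_j\psi_j$ for $j\le2L$, and $u_j=0$ for larger $j$.
\end{proof}

For a collection $\cP$ and $\epsilon>0$, let $\cM_\epsilon(\cP)$ be the largest size of a subset of $\cP$ in which every two members satisfy
\[
|\kappa_j(p)-\kappa_j(p')|>\epsilon^j\sqrt{j!/n}\qquad\text{for some }j\le L.
\]

\begin{theorem}\label{thm:general}
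For $n_0\le n\le e^{cN}$ and every nonempty $\cP\subseteq\cU_N$,
\[
\tfrac12\,\cM_C(\cP)\le\atn(\cP^n)\le C\,\cM_c(\cP).
\]
\end{theorem}

\begin{proof}
A maximal separated subset with $\epsilon=\epsilon_0$ covers $\cP$ by cells of the form \eqref{eq:cell} with $T=1$. Lemmas~\ref{lm:regular} and~\ref{lm:expand} give the upper bound.

For the lower bound, let $\hat\kappa_j$ be the cumulants of the empirical distribution of $\x$. We claim that under each $p^n$, with probability at least $1/2$,
\begin{equation}\label{eq:samplecum}
|\hat\kappa_j-\kappa_j(p)|\le\tfrac12C^j\sqrt{j!/n}\qquad\text{for all }j\le L.
\end{equation}
These events are disjoint for the members of a separated subset, and $\hat p$ integrates to at least $1/2$ over each. So the claim suffices.

Translate $p$ to have mean zero. By \eqref{eq:mom} and Chebyshev's inequality, with probability at least $1/2$ the $i$th sample moment is within $C_1^i\sqrt{i!/n}$ of its mean for all $i\le L$. Assume this event. Let $\Phi$ and $\hat\Phi$ be the true and empirical moment generating series.

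Fix $j\le L$ and $r=\delta\sqrt j$, where $\delta$ is a small constant. On power series modulo $z^{j+1}$, the norm $\|\sum a_iz^i\|=\sum_{i\le j}|a_i|r^i$ is submultiplicative. By \eqref{eq:cum},
\[
\|1/\Phi\|\le e^{\|\log\Phi\|}\le e^{2r^2/\rho^2}.
\]
The moment bounds give $\|\hat\Phi-\Phi\|\le\sqrt{2/n}\,e^{C_1^2r^2}$. Hence
\[
\|\hat\Phi/\Phi-1\|\le\sqrt{2/n}\,e^{C_2\delta^2j}.
\]
This is at most $1/2$ when $\delta$ is small and $n$ is large, because $j\le L=O(\log n)$. The norm of $\log\hat\Phi-\log\Phi$ is then at most twice as large. Its $j$th coefficient gives
\[
|\hat\kappa_j-\kappa_j(p)|\le3\,j!\,r^{-j}n^{-1/2}e^{C_2\delta^2j}.
\]
Since $j!\,j^{-j/2}\le\sqrt{j!}$, we obtain \eqref{eq:samplecum}.
\end{proof}

\section{Sums with unknown summands}

We now count the cells. Theorem~\ref{thm:main} is uniform in $n$ and $N$. Theorem~\ref{thm:exact} covers a smaller range but gives the leading constant. Define
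\[
\lambda_j=\begin{cases}
nN^{2-j}/j!&\text{for }\cS_N\text{ and }\cD_N,\quad j\ge1,\\
nN^{2-j}\,j!&\text{for }\cT_N,\quad1\le j\le N.
\end{cases}
\]
Each sequence is nonincreasing and starts at $nN$. Let $J$ be the last index with $\lambda_J\ge1$.

\begin{theorem}\label{thm:main}
Let $\cP$ be $\cS_N$ or $\cT_N$ with $N\ge N_0$ and $1\le n\le e^{cN}$, or let $\cP=\cD_N$ with any $n,N\ge1$. Then
\[
\frac12\sum_{j=1}^J\log\lambda_j-CJ^2\le\bar R(\cP^n)\le\log\atn(\cP^n)\le\frac12\sum_{j=1}^J\log\lambda_j+CJ^2.
\]
\end{theorem}

\begin{proof}
We prove the two outer inequalities in turn.

\paragraph{Upper bound.}
For bounded $n$ the main term is $\frac12\log N+O(1)$. By monotonicity we may therefore assume $n\ge n_0$. We partition $\cP$ into at most
\begin{equation}\label{eq:count}
\prod_{j\le L}\big(1+C^j\sqrt{\lambda_j}\,\big)
\end{equation}
cells that satisfy \eqref{eq:cell} with $T=1$.

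On $\cD_N$, the cumulant $\kappa_j$ lies in an interval of length $CN^{1-j/2}$. On $\cT_N$, by \eqref{eq:cum}, it lies in an interval of length $C^jj!N^{1-j/2}$. In both cases, cutting these intervals into pieces of length $\epsilon_0^j\sqrt{j!/n}$ gives \eqref{eq:count}.

On $\cS_N$ we instead cut the moments of a single term, which lie in $[-1,1]$. For the $j$th moment, use pieces of length
\[
d_j=(\epsilon_0/6)^j\sqrt{j!/n}\;N^{j/2-1}.
\]
This again gives \eqref{eq:count}. To check \eqref{eq:cell}, let $f_0,f_1$ lie in the same cell, and let $\Phi_s$ be the moment generating function of $(1-s)f_0+sf_1$. On $|z|\le1/2$ we have $|\Phi_s|\ge1/3$. So the $i$th Taylor coefficient of $1/\Phi_s$ is at most $3\cdot2^i$ in modulus. From
\[
\log\Phi_1-\log\Phi_0=\int_0^1\frac{\Phi_1-\Phi_0}{\Phi_s}\,ds
\]
we get, for $j\le L$,
\[
\frac{|\kappa_j(f_1)-\kappa_j(f_0)|}{j!}\le3\sum_{i=1}^j2^{j-i}\frac{d_i}{i!}\le\frac{6d_j}{j!}.
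\]
The last step holds because the ratio of $d_i/i!$ to $d_{i+1}/(i+1)!$ is $6\sqrt{(i+1)/N}/\epsilon_0$, which is at most $1/4$ when $c$ is small. Multiplying by $j!N^{1-j/2}$ gives \eqref{eq:cell}.

Each cell has bounded attenuation by Lemma~\ref{lm:expand}. The indices $j\le J$ contribute at most $\frac12\sum_{j\le J}\log\lambda_j+O(J^2)$ to the logarithm of \eqref{eq:count}. For later indices, $\lambda_j/\lambda_{j-1}$ equals $1/(jN)$ for $\cS_N$ and $\cD_N$. For $\cT_N$ it equals $j/N\le L/N$, which is small when $c$ is small. In either case $C^j\sqrt{\lambda_j}\le C'C^J2^{-(j-J)}$ for $J<j\le L$. These indices contribute $O(J^2)$.

\paragraph{Lower bound.}
The average redundancy is at least the mutual information under any prior. Suppose that under the prior $\kappa=(\kappa_1,\ldots,\kappa_J)$ has differential entropy $h(\kappa)$, and that \eqref{eq:mom} holds for $j\le J$.

The sample mean estimates $\kappa_1$ with mean square error at most $C/n$. For $j\ge2$, the $j$th central moment is $\kappa_j$ plus a polynomial in earlier cumulants. Given those cumulants, the statistic $\frac1n\sum_i(x_i-\kappa_1)^j$ therefore yields an estimate of $\kappa_j$ with mean square error at most $C^jj!/n$. Gaussians maximize entropy at a given variance, so
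\begin{equation}\label{eq:info}
\bar R(\cP^n)\ge h(\kappa)-\sum_{j=1}^Jh(\kappa_j\mid\kappa_1,\ldots,\kappa_{j-1},\x)
\ge h(\kappa)-\frac12\sum_{j=1}^J\log\frac{j!}n-O(J^2).
\end{equation}
It remains to choose the priors. Put $\delta=\min\{1-a,b-1\}$.

For $\cS_N$, take
\begin{equation}\label{eq:legendre}
f=\frac12\Big(1+\sum_{j=1}^J\theta_jP_j\Big)\quad\text{on }[-1,1].
\end{equation}
Here the $P_j$ are the Legendre polynomials, and the $\theta_j$ are independent and uniform on $[-\delta2^{-j},\delta2^{-j}]$. Since $|P_j|\le1$, we have $f\in\cF$. The map $\theta\mapsto\kappa$ is triangular. Its diagonal entries are
\[
N^{1-j/2}\cdot\frac12\int_{-1}^1x^jP_j
=N^{1-j/2}\frac{2^j(j!)^2}{(2j+1)!}\ge\frac{N^{1-j/2}\,2^{-j}}{2j+1}.
\]
Hence $h(\kappa)\ge\sum_j\log N^{1-j/2}-O(J^2)$, and \eqref{eq:info} gives the claim.

For $\cD_N$, take $\mu$ and $\sigma^2$ independent and uniform on their ranges. Let $\nu(dx)=e^{-J}f(x)\,dx$, with $f$ as in \eqref{eq:legendre}. Then
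\[
\kappa_1=\sqrt N\mu,\qquad\kappa_2=\sigma^2+e^{-J},\qquad
\kappa_j=N^{1-j/2}e^{-J}\int x^{j-2}f\quad(j\ge3).
\]
So the same bound on $h(\kappa)$ holds. The factor $e^{-J}$ ensures \eqref{eq:mom}. Indeed, for $|t|\le J$,
\[
\log\E e^{t(Y-\E Y)}\le\tfrac12t^2\big(\sigma_M^2+e^{-J+|t|}\big)\le Ct^2.
\]

For $\cT_N$, form $J$ groups of $s=\lfloor N/J\rfloor$ terms each, and let any remaining terms be uniform on $[-1,1]$. A term in group $i$ is a uniform variable on $[-1,0]$ plus an independent Bernoulli$(\theta_i)$ variable. Take the $\theta_i$ independent and uniform on $\frac12+\frac\delta{4J}[2i-2,2i-1]$. All these terms have densities in $\cF$.

The $j$th cumulant of Bernoulli$(\theta)$ is a polynomial in $\theta$ of degree $j$, with leading coefficient $\pm(j-1)!$. So $\kappa$ is an invertible triangular affine function of the first $J$ power sums of the $\theta_i$. These power sums determine the ordered $\theta_i$. The absolute Jacobian of $\theta\mapsto\kappa$ is
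\[
\prod_{j=1}^J\big(s\,j!\,N^{-j/2}\big)\prod_{i<l}(\theta_l-\theta_i).
\]
Now $\theta_l-\theta_i\ge\delta(l-i)/(4J)$ and $\sum_{i<l}\log(J/(l-i))=O(J^2)$. Thus
\[
h(\kappa)\ge\sum_j\log\big(j!N^{1-j/2}\big)-O(J^2),
\]
and \eqref{eq:info} finishes the proof.
\end{proof}

The lower bound used neither $n\le e^{cN}$ nor the definition of $J$. It holds for all $n$, with any positive integer $J\le N$.

For the precise result, let $M_k\subset\R^k$ be the set of vectors formed by the first $k$ moments of densities in $\cF$. It is compact and convex, and it has nonempty interior by \eqref{eq:legendre}. For $u\in M_k$ and $k\ge2$, let $\sigma(u)^2=u_2-u_1^2\ge a/3$. Let $w(u)$ be the length of the interval of $(k+1)$st moments compatible with $u$.

\begin{theorem}\label{thm:exact}
Fix $k\ge2$. Suppose that $N\to\infty$, $nN^{2-k}\to\infty$ and $nN^{1-k}\to\gamma\in[0,\infty)$. Then
\[
\atn(\cS_N^n)\sim\prod_{j=1}^k\sqrt{\frac{nN^{2-j}}{2\pi\,j!}}\;
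\int_{M_k}\bigg(1+\frac{w(u)}{\sigma(u)^{k+1}}\sqrt{\frac\gamma{2\pi(k+1)!}}\bigg)\frac{du}{\sigma(u)^{k(k+1)/2}}.
\]
\end{theorem}

\begin{proof}
The triangular map from moments to cumulants preserves volume. We use it to regard $M_k$ as a set of cumulant vectors of a single term. This set is compact and its boundary has measure zero.

Fix $T\ge1$ and put $\ell_j=(nN^{2-j})^{-1/2}$. Tile $\R^k$ by half-open boxes with sides $T\ell_1,\ldots,T\ell_k$, all of which tend to zero. For a box $Q$, let $\cC_Q$ contain the sums whose terms have their first $k$ cumulants in $Q$, and let $\hat p_Q$ be the envelope of $\cC_Q^n$. Let $E_Q$ be the event that $(N^{j/2-1}\hat\kappa_j)_{j\le k}\in Q$. These events are disjoint, so
\begin{equation}\label{eq:sandwich}
\sum_Q\int_{E_Q}\hat p_Q\le\atn(\cS_N^n)\le\sum_Q\int\hat p_Q.
\end{equation}

Every nonempty $\cC_Q$ satisfies \eqref{eq:cell}, with $T$ replaced by a constant depending on $T,k,\gamma$. For $j\le k$ this is the definition of the box. For $k<j\le L$ it follows from \eqref{eq:cum}. Indeed, $\sqrt{nN^{2-j}j!}\,(\rho\epsilon_0)^{-j}$ is bounded at $j=k+1$, and it decreases up to $j=L=O(\log N)$. Thus all the integrals in \eqref{eq:sandwich} are bounded by a constant depending on $T,k,\gamma$.

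Suppose the boxes $Q$ shrink to an interior point $u$ of $M_k$. Write $\sigma=\sigma(u)$ and
\[
y_j=\frac T{\sigma^j\sqrt{2\pi j!}}\quad(j\le k),\qquad
y_{k+1}=\frac{w(u)}{\sigma^{k+1}}\sqrt{\frac{\gamma}{2\pi(k+1)!}}.
\]
We claim that
\begin{equation}\label{eq:local}
\int\hat p_Q\to\prod_{j=1}^{k+1}(1+y_j),\qquad
\int_{E_Q}\hat p_Q\to(1+y_{k+1})\prod_{j=1}^ky_j.
\end{equation}
Since the sequence of boxes is arbitrary, this convergence is uniform on compact subsets of the interior. Boxes near the boundary have small total volume. After multiplication by $\prod_{j\le k}\ell_j$, both sides of \eqref{eq:sandwich} are therefore Riemann sums. Letting $N\to\infty$ and then $T\to\infty$ proves the theorem. It remains to prove \eqref{eq:local}.

\paragraph{Scores.}
Choose $p_0\in\cC_Q$, translate it to have mean zero, and use the notation of Lemma~\ref{lm:expand}. By the central limit theorem and Lemma~\ref{lm:regular}, $q$ converges to $N(0,\sigma^2)$, together with all its moments. For fixed $j$, the quantity $|\xi|^{j+2}|\phi_q(\xi)|$ is bounded. Fourier inversion shows that $q^{(j)}$ converges uniformly to the $j$th derivative of the Gaussian density. Together with the fourth moment bound, this gives
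\begin{equation}\label{eq:hermite}
\big\|\psi_j-\sigma^{-j}\He_j(\cdot/\sigma)\big\|_{L^2(q)}\to0.
\end{equation}
For $j\le k+1$, put
\[
Z_j=\frac{\sigma^j}{\sqrt{j!\,n}}\sum_{i=1}^n\psi_j(x_i),\qquad
s_j(p)=\frac{\sqrt n\,(\kappa_j(p)-\kappa_j(p_0))}{\sigma^j\sqrt{j!}}.
\]
By Lyapunov's theorem, the vector $Z$ converges under $q^n$ to a standard Gaussian vector.

The endpoints of the interval of compatible $(k+1)$st moments are convex and concave functions of the first $k$ moments. They are therefore continuous near $u$. After passing to a subsequence, the set $\{s(p):p\in\cC_Q\}$ converges in Hausdorff distance to a box $\prod_{j\le k+1}I_j$ with $|I_j|=\sqrt{2\pi}\,y_j$.

\paragraph{Likelihoods.}
For fixed $j$, we have $t_j(p)=(\kappa_j(p)-\kappa_j(p_0))/j!+O(1/n)$. For fixed $j>k+1$, it follows that $\sqrt n\sup_p|t_j(p)|\to0$. Dominated convergence, using the bounds $\tau_j$, gives
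\[
\sqrt n\sum_{j>k+1}\sup_p|t_j(p)|\,\|\psi_j\|_{L^2(q)}\to0.
\]
Also $\sum_iR(x_i)/q(x_i)$ has expectation $o(1)$ under $q^n$. Write $r_i=p(x_i)/q(x_i)-1$. We now use \eqref{eq:expand}, the centering of the $\psi_j$, and their fourth moment bounds for $j\le k+1$. Uniformly over $p\in\cC_Q$, they give
\[
\sum_ir_i=\langle s(p),Z\rangle+o_P(1),\qquad
\sum_ir_i^2=|s(p)|^2+o_P(1),\qquad
\max_i|r_i|=o_P(1).
\]
Expanding $\log(1+r_i)$, we obtain
\begin{equation}\label{eq:lan}
\frac{\hat p_Q}{q^n}=\prod_{j=1}^{k+1}\sup_{s\in I_j}e^{sZ_j-s^2/2}+o_P(1).
\end{equation}

\paragraph{The events $E_Q$.}
At $N(0,\sigma^2)$, the influence function of $\kappa_j$ is the coefficient of $z^j/j!$ in $e^{zx-\sigma^2z^2/2}$. This coefficient is $\sigma^j\He_j(x/\sigma)$. The fixed cumulants of $q$ and $p_0$ differ by exponentially small amounts, since both densities are supported in $[-2\sqrt N,2\sqrt N]$ and $\|q-p_0\|_1\le e^{-c_0N}$. The delta method and \eqref{eq:hermite} give
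\[
\sqrt n\,(\hat\kappa_j-\kappa_j(p_0))=\sigma^j\sqrt{j!}\,Z_j+o_P(1).
\]
Thus $E_Q$ agrees with $\{Z_j\in I_j\text{ for all }j\le k\}$ outside an event of vanishing probability.

\paragraph{Integration.}
Let $\tilde q$ be given by Lemma~\ref{lm:linear} with $u_j=2^j\tau_j\psi_j$. The numbers $n\E_q[u_j^2\one\{|u_j|>1\}]$ are uniformly bounded. For fixed $j$ they are at most $n\E_qu_j^4$, which tends to zero. Hence $\int(\tilde q-q)=o(1/n)$, and so $\|\tilde q^{\,n}-q^n\|_1\to0$.

We may therefore replace $q^n$ by $\tilde q^{\,n}$ in \eqref{eq:lan}, both in the ratio and as the underlying measure. Lemma~\ref{lm:linear} bounds the second moment of the new ratio, so it is uniformly integrable. Integrating \eqref{eq:lan} with the help of \eqref{eq:wills} proves \eqref{eq:local}.
\end{proof}

\section{Exponentially many sums}

The restriction $n\le e^{cN}$ in Theorem~\ref{thm:main} cannot be removed for $\cS_N$ or $\cT_N$. A density in $\cF$ can oscillate at arbitrarily high frequency, and a trace of the oscillation survives summation. The strength of that trace is governed by
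\[
\beta=\frac{b-a}\pi\sin\Big(\pi\,\frac{1-a}{b-a}\Big)\in(0,1).
\]

\begin{theorem}\label{thm:threshold}
Fix $\gamma>0$, let $n=\lceil e^{\gamma N}\rceil$, and let $N\to\infty$. If $\gamma<\log(1/\beta)$, then
\[
\log\atn(\cS_N^n)=\Theta(N^2/\log N),\qquad\log\atn(\cT_N^n)=\Theta(N^2),
\]
and the same holds for $\bar R$. If $\gamma>\log(1/\beta)$, then $\log\atn=n\beta^Ne^{o(N)}$ for both collections. The implied constants may depend on $\gamma$.
\end{theorem}

\begin{proof}
In this proof we do not divide the sums by $\sqrt N$. Put $\vartheta=(1-a)/(b-a)$. Let $\omega$ be the function of period $1$ that equals $b$ on $[-\vartheta/2,\vartheta/2]$ and $a$ on the rest of the period. It has mean $1$ and first Fourier coefficient $\beta$.

\paragraph{Lower bounds.}
Let $N\ge2$, and let $\Omega$ be the $N$-fold circular convolution of $\omega$. It is continuous, with mean $1$ and first Fourier coefficient $\beta^N$. The nonnegative function $\max\Omega-\Omega$ has mean at least the modulus of its first coefficient. Thus $\max\Omega\ge1+\beta^N$.

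Let $u$ be the uniform density on $[-1,1]$. For a positive integer $K$, the density $f_K(x)=u(x)\omega(Kx)$ belongs to $\cF$. For fixed $N$ and $s$,
\[
f_K^{*N}(s)-u^{*N}(s)\,\Omega(Ks)\to0\qquad\text{as }K\to\infty.
\]
To see this, write the convolution as an integral over $\R^{N-1}$. The integrand is a fixed integrable function times a bounded function with period $1/K$ in each coordinate and mean $\Omega(Ks)$. Approximating the fixed function in $L^1$ by continuous functions gives the limit.

For almost every $\x$, the numbers $1,x_1,\ldots,x_n$ are rationally independent. By Kronecker's theorem, there are then arbitrarily large $K$ for which every $Kx_i$ is as close as we wish, modulo $1$, to a maximizer of $\Omega$. Therefore
\[
\hat p(\x)\ge(1+\beta^N)^n\prod_iu^{*N}(x_i)\quad\text{a.e.},\qquad
\log\atn(\cS_N^n)\ge n\log(1+\beta^N).
\]
This is the lower bound above the threshold, for both collections.

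Below the threshold, use the lower bound of Theorem~\ref{thm:main} with $J=\lfloor\delta N/\log N\rfloor$ for $\cS_N$, and with $J=\lfloor\delta N\rfloor$ for $\cT_N$. If $\delta$ is small, then $\log\lambda_j\ge\gamma N/2$ for $j\le J$. So $\bar R\ge\gamma NJ/4-CJ^2$, which has the stated order.

\paragraph{Upper bounds.}
Put $t=\cos\pi\vartheta$. For $f\in\cF$ and any phase $\varphi$,
\[
\int f(x)\cos(\xi x+\varphi)\,dx\le t+\frac12\int_{-1}^1\Big[b\,(\cos(\xi x+\varphi)-t)_+-a\,(\cos(\xi x+\varphi)-t)_-\Big]dx.
\]
As $|\xi|\to\infty$, the right side tends to $\int_0^1\omega(y)\cos(2\pi y)\,dy=\beta$, uniformly in $\varphi$. So for any $\beta_1>\beta$ there is $\Xi$ such that $|\phi_f(\xi)|\le\beta_1$ for all $f\in\cF$ and $|\xi|>\Xi$.

Expand the density $p$ of a sum in a Fourier series on $[-N,N]$. Its coefficients are $\phi_p(\pi l/N)/(2N)$. By Parseval's identity,
\[
\frac1{2N}\sum_l|\phi_f(\pi l/N)|^2=\int f^2\le\frac b2.
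\]
Apply Cauchy--Schwarz to two of the $N$ factors of $\phi_p$. It shows that the frequencies above $\Xi$ contribute at most $\frac b2\beta_1^{N-2}$ to $|p|$.

Suppose the characteristic functions in a cell agree to within $1/(nN)$ at the $O(N)$ remaining frequencies. Then all densities in the cell lie below a single function of integral $1+O(1/n+N\beta_1^N)$. The log attenuation of the cell is thus $O(1+nN\beta_1^N)$.

For $\cT_N$, rounding these $O(N)$ values gives $e^{O(N^2)}$ cells. For $\cS_N$, round instead the first $\lceil C_1N/\log N\rceil$ moments of $f$ to precision $e^{-C_1N}$. For large $C_1$, Taylor's theorem shows that this fixes $\phi_f$ on $[-\Xi,\Xi]$ to within $1/(nN^2)$. It therefore fixes $\phi_f^N$ to within $1/(nN)$, using $e^{O(N^2/\log N)}$ cells. Taking $\beta_1$ close to $\beta$ gives all the upper bounds.
\end{proof}

\section{Special cases}

\paragraph{Few sums.}
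Take $k=2$ in Theorem~\ref{thm:exact}. If $n\to\infty$ and $n/N\to\gamma$, then
\[
\atn(\cS_N^n)\sim\frac{n\sqrt N}{2\pi\sqrt2}\int_{M_2}\Big(1+\frac{w(u)}{\sigma(u)^3}\sqrt{\frac\gamma{12\pi}}\Big)\frac{du}{\sigma(u)^3}.
\]
For $\gamma=0$ this is the Gaussian expression. Evaluated on a rectangle of means and variances, it gives \eqref{eq:os} with $\alpha\sqrt N$ in place of $\alpha$. For $\gamma>0$, the unknown skewness adds a constant factor. If $n/N\to\infty$, the lower bound of Theorem~\ref{thm:main} with $J=3$ shows that the Gaussian expression is too small by an unbounded factor. So the Gaussian expression is asymptotically correct exactly when $n=o(N)$.

\paragraph{Polynomially many sums.}
If $n=\lceil N^s\rceil$ for a fixed $s\ge0$, then $J$ is bounded. For each of $\cS_N$, $\cT_N$ and $\cD_N$, both redundancies equal
\[
\frac12\sum_{j\ge1}(s+2-j)_+\log N+O_s(1).
\]
For integer $s$, the attenuation has order $N^{(s+1)(s+2)/4}$. In this range, knowing that the terms are identically distributed saves only a constant.

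\paragraph{More than polynomially many sums.}
Suppose $\log N\ll\log n\ll N$. Stirling's formula gives
\[
\log\lambda_j=\log n-j\log(Nj)+O(j+\log N)\quad\text{for }\cS_N,
\]
and the same expression with $N/j$ in place of $Nj$ for $\cT_N$. Hence $J$ is asymptotic to $\log n/\log(N\log n)$ in the first case, and to $\log n/\log(N/\log n)$ in the second. In both cases $\sum_{j\le J}\log\lambda_j\sim\frac12J\log n$ and $J=o(\log n)$. Theorem~\ref{thm:main} gives
\[
\log\atn(\cS_N^n)\sim\frac{(\log n)^2}{4\log(N\log n)},\qquad
\log\atn(\cT_N^n)\sim\frac{(\log n)^2}{4\log(N/\log n)},
\]
and likewise for $\bar R$. Identical distribution now affects the leading constant. At $\log n=\sqrt N$, for example, dropping that assumption triples the redundancy.

\paragraph{Infinitely divisible laws.}
For $\cD_N$, Theorem~\ref{thm:main} places no restriction on $n$. The calculation above, with $N=1$, gives
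\[
\bar R(\cD_1^n)\sim\log\atn(\cD_1^n)\sim\frac{(\log n)^2}{4\log\log n}.
\]
The Gaussians of~\cite{os} cost $\log n+O(1)$. When they are enlarged by an arbitrary unknown component with bounded jumps and bounded variance, the collection remains universally compressible in the worst case, and the display gives the cost to first order.

\end{document}
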